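# Block Selection by Matching Pursuit for Arbitrary Blocks, Down to a Threshold with Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peotta and Vandergheynst proved that Matching Pursuit (MP) picks atoms only from the correct blocks of a block incoherent dictionary, provided that the blocks are well conditioned. We prove a guarantee for blocks of any rank and any conditioning. It holds until the largest correlation falls below an explicit threshold, and some threshold is unavoidable.

For a noiseless signal with nonzero components in $m$ blocks, let $\sigma$ be the smallest Euclidean norm of a component divided by the largest atomic norm. Let $\kappa$ be the ratio of the largest to the smallest component energy. If the Babel block function satisfies $225\,\kappa^{\theta}\mu_{1B}(m)\le\sigma^2$, where $\theta=0.464\ldots$, then MP visits all the correct blocks before any other. Neither $\theta$ nor the power of $\sigma$ can be lowered. For blocks of rank at most $R$, the factor $225\,\kappa^\theta$ can be replaced by $10\cdot 8^R$. We also give rates of approximation down to the threshold, and a blockwise exponential rate for well conditioned blocks.

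## I. DICTIONARIES WITH ARBITRARY BLOCKS

Let $\mathcal D=\bigcup_{l=1}^L B_l$ be a dictionary in a real Euclidean space of any dimension. The blocks $B_l$ are disjoint compact sets of unit vectors, for instance finite sets. We write $V_l=\operatorname{span}B_l$, $R=\max_l\dim V_l$ and $B_I=\bigcup_{i\in I}B_i$. Throughout, $|I|=m<L$.

Starting from $r_0=f$, MP [2] picks $g_n\in\mathcal D$ maximizing $|\langle r_n,g\rangle|$ and sets
$$c_n=\langle r_n,g_n\rangle,\qquad t_n=|c_n|,\qquad r_{n+1}=r_n-c_ng_n .$$
Thus $\|r_{n+1}\|^2=\|r_n\|^2-t_n^2$. Our upper bounds hold however ties are broken.

**Definition 1:** The correlation of a vector $u$ with $B_i$, and the atomic norm of $v\in V_i$, are
$$p_i(u)=\max_{g\in B_i}|\langle u,g\rangle|,\qquad \|v\|_{B_i}=\min\Big\{\sum_k|a_k| : v=\sum_k a_kg_k,\ g_k\in B_i\Big\}.$$
They are dual norms on $V_i$. We have $\|v\|\le\|v\|_{B_i}$ and $|\langle u,v\rangle|\le p_i(u)\|v\|_{B_i}$.

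**Definition 2** ([1]): The Babel block function is
$$\mu_{1B}(m)=\max_{|I|=m}\ \max_{g\in\mathcal D\setminus B_I}\ \sum_{i\in I}p_i(g),\qquad \mu_{1B}(0)=0 .$$
It is nondecreasing for $m<L$. We abbreviate $\nu=\mu_{1B}(m)$.

**Definition 3:** The inradius of $B_i$ is $\beta_i=\min\{p_i(v):v\in V_i,\ \|v\|=1\}$, and $\beta=\min_{i\in I}\beta_i$. By duality,
$$\beta_i^2\|v\|_{B_i}\le\beta_i\|v\|\le p_i(v),\qquad v\in V_i. \tag{1}$$

The Bore function $\xi$ of [1] is the least number such that every block contains a basis of its span whose Gram matrix has absolute off-diagonal row sums at most $\xi$. The main result of Peotta and Vandergheynst [1, Theorem 2] assumes
$$R\,\mu_{1B}(m)+\xi+R\,\mu_{1B}(m-1)<1. \tag{2}$$
It concludes that, for $f\in\operatorname{span}B_I$, MP picks only atoms of $B_I$ and converges exponentially. Gershgorin's theorem gives $\beta^2\ge(1-\xi)/R$, so (2) implies
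$$\mu_{1B}(m)+\mu_{1B}(m-1)<\beta^2 . \tag{3}$$

That result extends the work of Tropp [3] and of Gribonval and Vandergheynst [4]. The later a priori guarantees that we know for greedy block or subspace selection also need the correct atoms to be well spread. They use the coherence inside a block [5], an inradius or covering radius [6], [7], or a random model [8]. Such conditions are fragile. One extra atom, close to an old one but outside the span of its block, makes $\beta$ arbitrarily small. We therefore measure the conditioning of the signal instead.

**Definition 4:** For a signal $f=\sum_{i\in I}f_i+e$, with $f_i\in V_i$ not all zero, we put
$$A=\max_{i\in I}\|f_i\|_{B_i},\qquad W=\max_{i\in I}\|f_i\|^2,\qquad \varepsilon=\max_{g\in\mathcal D}|\langle e,g\rangle| .$$
If no $f_i$ vanishes, we also put
$$\sigma=\frac{\min_i\|f_i\|}{A},\qquad \kappa=\frac{W}{\min_i\|f_i\|^2}.$$
Adding atoms to the blocks cannot decrease $\sigma$. If the components have equal energy, then $\kappa=1$ and $\sigma\ge\beta$.

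The difficulty is that the atomic norm of the residual can grow during the pursuit. Its growth is governed by a constant of Sil'nichenko [11].

**Definition 5:** Let $\gamma=1.152\ldots$ be the root larger than one of
$$(1+\gamma)^{1/(2+\gamma)}\Big(1+\frac1{1+\gamma}\Big)=1+\frac1\gamma, \tag{4}$$
and let
$$\theta=\frac1{1+\gamma}=0.464\ldots,\qquad \alpha=\frac{\gamma}{2(2+\gamma)}=0.182\ldots$$

Improving on [9], [10], Sil'nichenko proved that $\|r_n\|\le Cn^{-\alpha}$ when $f$ lies in the closed convex hull of a symmetric dictionary. Klusowski and Siegel [12] proved that this exponent is optimal. Their theorem is the only result from the literature that our proofs use, and it is needed only in Sec. III.

## II. EXACT BLOCK SELECTION

In this section we show that MP makes no error while its correlations stay above a threshold. Case (a) assumes nothing about the rank or the conditioning of the blocks.

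**Theorem 1:** Let $f=\sum_{i\in I}f_i+e$ and $\tau>0$, and let $T$ be the first index with $t_T\le\tau$. Assume one of the following, with $M$ as indicated:

(a) $M=5A\big(W/(A\tau)\big)^{\theta}$ and $32(\nu M+\varepsilon)\le\tau\le W/A$;

(b) $M=8^RA$ and $8(\nu M+\varepsilon)\le\tau$.

Then, in the steps $n<T$, MP:

1) picks only atoms of $B_I$, and uses each block at most $M/\tau$ times;
2) visits every block $B_i$ with $\|f_i\|^2>\frac98\tau A$;
3) builds from the atoms of each $B_i$, $i\in I$, a partial sum $\hat f_i$ with $\|f_i-\hat f_i\|^2\le\frac98\tau M$.

If instead $e=0$ and (3) holds, no threshold is needed: MP picks only atoms of $B_I$ as long as $r_n\neq0$, and converges exponentially.

The last sentence contains [1, Theorem 2]. Its proof is the standard argument of [1], [3] written with the inradius, and we claim no novelty for it. The new cases (a) and (b) rest on the fact that each block sees a perturbed pursuit of its own component.

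**Definition 6:** Let $B$ be a block with correlation $p$. A $(\tau,\omega)$-pursuit in $B$ is a sequence $v_0,\dots,v_K\in\operatorname{span}B$, where $v_{k+1}=v_k-c_kg_k$ with $g_k\in B$, such that for $k<K$
$$t_k:=|c_k|>\tau,\qquad |c_k-\langle v_k,g_k\rangle|\le\omega,\qquad p(v_k)\le t_k+\omega .$$

Suppose that $\|v_0\|_B\le A$. Following DeVore and Temlyakov [9], put $b_k=A+\sum_{j<k}t_j$. Then
$$\|v_k\|_B\le b_k,\qquad \|v_k\|^2-\|v_{k+1}\|^2\ge t_k(t_k-2\omega). \tag{5}$$

**Lemma 1:** Consider a $(\tau,\omega)$-pursuit with $\|v_0\|_B\le A$, $\|v_0\|^2\le W$ and $32\omega\le\tau\le W/A$. Then
$$b_k^\gamma\|v_k\|^2\le3WA^\gamma+3\omega\,b_K^{1+\gamma}\qquad(0\le k\le K), \tag{6}$$
and $b_K\le5A\big(W/(A\tau)\big)^\theta$.

The idea of comparing the residuals at two different times comes from [10], [11]. The point here is that the perturbation costs only an additive term and leaves the exponent unchanged.

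*Proof of Lemma 1.* By scaling we take $A=1$. We may assume $K\ge1$, and we write $b=b_K$. Let $x=(1+\gamma)^{1/(2+\gamma)}$ and $\lambda=x^{1+\gamma}(x-1)$. Equation (4) reads $\gamma(x-1+x^{-1-\gamma})=1$, that is,
$$\gamma(1+\lambda)=x^{1+\gamma}. \tag{7}$$
From $1.15<\gamma<1.16$ and $1.27<x<1.28$ we get
$$x^\gamma<1.4,\quad x^{1+\gamma}>1.5,\quad \lambda<0.5,\quad \gamma\ln x<\tfrac13,\quad 2^{1+\gamma}<4.5,\quad 5^{1+\gamma}>27 .$$

Let $E$ be the piecewise linear function on $[1,b]$ with nodes $E(b_k)=\|v_k\|^2$. On $[b_k,b_{k+1})$, the function $S=-E'$ has a constant value $S_k$. By (5), $S_k\ge t_k-2\omega$. Hence
$$S_k\ge\tfrac{15}{16}\tau,\qquad p(v_k)\le S_k+3\omega . \tag{8}$$
In particular $0\le E\le W$. For $k\le n<K$ we have
$$\|v_k\|^2=\langle v_k,v_n\rangle+\langle v_k,v_k-v_n\rangle\le b_k\,p(v_n)+(b_n-b_k)\,p(v_k).$$
Given $1\le s<b/x$, choose $k$ and $n$ with $s\in[b_k,b_{k+1})$ and $xs\in[b_n,b_{n+1})$. Since $E(s)=\|v_k\|^2-(s-b_k)S_k$, the last inequality and (8) give
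$$\begin{aligned}E(s)&\le b_kS_n+(b_n-s)S_k+3\omega b_n\\ &\le s\,S(xs)+(x-1)s\,S(s)+3\omega xs .\end{aligned} \tag{9}$$

We now integrate (9). Put $F(s)=s^\gamma E(s)$ and $F^*=\max_{[1,b]}F$. We claim that
$$F^*\le3W+3\omega b^{1+\gamma}. \tag{10}$$
If the maximum is attained at a point not exceeding $x$, then $F^*\le x^\gamma W$ and the claim holds. Otherwise it is attained at some $xs_0$ with $1<s_0\le b/x$. On $[1,b/x]$ define the Lipschitz function
$$\Psi(s)=F(xs)+\lambda F(s)-\gamma\int_s^{xs}F(u)\,\frac{du}u .$$
Almost everywhere $F'(s)=\gamma F(s)/s-s^\gamma S(s)$. So, by (7) and (9),
$$\begin{aligned}\Psi'(s)&=\gamma(1+\lambda)\frac{F(s)}s-x^{1+\gamma}s^\gamma\big[S(xs)+(x-1)S(s)\big]\\
&=x^{1+\gamma}s^{\gamma-1}\big[E(s)-sS(xs)-(x-1)sS(s)\big]\\
&\le3\omega x^{2+\gamma}s^\gamma=3\omega(1+\gamma)s^\gamma .\end{aligned}$$
Also $\Psi(1)\le(x^\gamma+\lambda)W\le2W$. Therefore
$$\tfrac23F^*\le(1-\gamma\ln x)F^*\le\Psi(s_0)\le2W+3\omega(b/x)^{1+\gamma}\le2W+2\omega b^{1+\gamma}.$$
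This proves (10), and hence (6).

It remains to bound $b$. If $b<2$ there is nothing to prove, because $\tau\le W$. If $b\ge2$, then (8) gives $E(b/2)\ge\frac{15}{16}\tau\cdot\frac b2$. Thus
$$\tfrac5{24}\,\tau b^{1+\gamma}\le F(b/2)\le3W+\tfrac3{32}\,\tau b^{1+\gamma}.$$
Since $\frac5{24}-\frac3{32}>\frac19$, we obtain $b^{1+\gamma}\le27W/\tau$, and so $b\le5(W/\tau)^\theta$. ∎

**Lemma 2:** Consider a $(\tau,\omega)$-pursuit in a block of rank at most $R$, with $\|v_0\|_B\le A$ and $8\omega\le\tau$. Then $b_K\le8^RA$.

*Proof of Lemma 2.* Take $A=1$. For $k<K$ we have $|\langle v_k,g_k\rangle|\ge\frac78t_k>0$, so $u_k=v_k/\|v_k\|$ is defined. By (5), $\|v_k\|-\|v_{k+1}\|\ge3t_k^2/(8\|v_k\|)$. Also $p(u_k)\le9t_k/(8\|v_k\|)$. Hence
$$t_k\,p(u_k)\le3\big(\|v_k\|-\|v_{k+1}\|\big). \tag{11}$$

Suppose that $b_K>8^R$. For $0\le l\le R$, let $n_l<K$ be the last index with $b_{n_l}\le8^l$. Put $k_0=0$. For $l\ge1$, let $k_l$ minimize $p(u_k)$ over $n_{l-1}\le k\le n_l$. The $t_k$ in this range add up to more than $7\cdot8^{l-1}$, so summing (11) gives
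$$p(u_{k_l})\le\frac{3\|v_{n_{l-1}}\|}{7\cdot8^{l-1}} .$$
For $j<l$ we have $k_j\le n_j\le n_{l-1}$, whence $\|u_{k_j}\|_B\le8^j/\|v_{n_{l-1}}\|$. It follows that
$$|\langle u_{k_j},u_{k_l}\rangle|\le\tfrac37\,8^{\,j+1-l}.$$
The Gram matrix of $u_{k_0},\dots,u_{k_R}$ thus has unit diagonal and absolute off-diagonal row sums at most $2\cdot\frac37\cdot\frac87<1$. These $R+1$ vectors are therefore linearly independent, which contradicts the rank bound. ∎

*Proof of Theorem 1.* Suppose that the first $n$ atoms belong to $B_I$. Then $r_n=e+\sum_{i\in I}v_{i,n}$, where $v_{i,n}$ is $f_i$ minus the terms $c_kg_k$ with $k<n$ and $g_k\in B_i$. Put $v_{j,n}=0$ for $j\notin I$, and $M_n=\max_i\|v_{i,n}\|_{B_i}$. For every block $B_j$ and every $g\in B_j$,
$$|\langle r_n-v_{j,n},g\rangle|\le\varepsilon+M_n\sum_{i\in I\setminus\{j\}}p_i(g)\le\varepsilon+\nu M_n . \tag{12}$$

Assume (a) or (b), and let $\omega=\nu M+\varepsilon$. We prove by induction on $n\le T$ that the first $n$ atoms belong to $B_I$, and that the steps taken in each $B_i$ form a $(\tau,\omega)$-pursuit starting at $f_i$. This is trivial for $n=0$.

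If it holds for $n$, then Lemma 1 in case (a), or Lemma 2 in case (b), gives $M_n\le M$. So the right side of (12) is at most $\omega$. If $n<T$, then $t_n>\tau>\omega$, and (12) rules out every atom outside $B_I$. Hence $g_n\in B_i$ for some $i\in I$. By (12) again,
$$|c_n-\langle v_{i,n},g_n\rangle|\le\omega,\qquad p_i(v_{i,n})\le t_n+\omega .$$
This completes the induction. The coefficients used in one block exceed $\tau$ in modulus, and by the lemmas their moduli add up to at most $M$. This proves 1).

At $n=T$, (12) gives $p_i(v_{i,T})\le\tau+\omega\le\frac98\tau$. Therefore
$$\|v_{i,T}\|^2\le\tfrac98\tau\,\|v_{i,T}\|_{B_i}.$$
Since $v_{i,T}=f_i-\hat f_i$ has atomic norm at most $M$, we get 3). If $B_i$ was never visited, then $v_{i,T}=f_i$ has atomic norm at most $A$, and we get 2).

Finally, let $e=0$ and assume (3). Apply (1) and the first inequality of (12) to a block where $M_n$ is attained. If $r_n\ne0$, this gives
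$$t_n\ge\big(\beta^2-\mu_{1B}(m-1)\big)M_n>\nu M_n . \tag{13}$$
By (12) the next atom belongs to $B_I$, and induction applies. Since $\|r_n\|\le mM_n$, (13) also bounds $t_n/\|r_n\|$ from below, so the convergence is exponential. ∎

As a consequence we obtain a recovery condition of the same form as (3), with the conditioning of the signal in place of that of the blocks.

**Theorem 2:** Let $f=\sum_{i\in I}f_i$ with $f_i\in V_i\setminus\{0\}$. If
$$\min\{225\,\kappa^\theta,\ 10\cdot8^R\}\ \mu_{1B}(m)\le\sigma^2, \tag{14}$$
then MP visits every block $B_i$, $i\in I$, before it picks any atom outside $B_I$.

*Proof of Theorem 2.* Take $\tau=\frac45\sigma^2A$. Then $W/(A\tau)=\frac54\kappa\ge1$, and $\frac98\tau A<\min_i\|f_i\|^2$. Condition (a) becomes $200(5/4)^\theta\kappa^\theta\nu\le\sigma^2$, and $200(5/4)^\theta<225$. Condition (b) becomes $10\cdot8^R\nu\le\sigma^2$. So one of them holds, and parts 1) and 2) of Theorem 1 give the claim. ∎

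## III. OPTIMALITY OF THE EXPONENTS

We have not optimized the numerical constants, including the base $8$. The exponents of $\sigma$ and $\kappa$ in (14), however, are the best possible.

**Theorem 3:**

1) For every $\sigma\in(0,1)$ there are a dictionary of two blocks of rank two, with $\mu_{1B}(1)=\sigma^2$, and a signal $f\in V_1\cap V_2$ with $\|f\|=\sigma$ and $\|f\|_{B_1}=\|f\|_{B_2}=1$.
2) For every $\theta'\in[0,\theta)$ and every $C>0$ there are a finite dictionary of three blocks and a signal $f=f_1+f_2$, with $f_i\in V_i\setminus\{0\}$, such that
$$C\kappa^{\theta'}\mu_{1B}(2)\le\sigma^2,$$
and yet a run of MP picks an atom of $B_3$ before any atom of $B_2$.

In part 1), either block can be declared the correct one. So no algorithm allows a smaller power of $\sigma$ in (14), and Theorem 1 cannot hold for arbitrary blocks with a threshold below $\nu A$.

Part 2) uses the following result [12, Theorem 1]. *For every $\alpha'>\alpha$ there are a symmetric set $\mathcal G$ of unit vectors in a Hilbert space, a vector in the closed convex hull of $\mathcal G$, a constant $c>0$, and a run of MP over $\mathcal G$ on that vector with $\|r_n\|\ge cn^{-\alpha'}$ for all $n\ge1$.*

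*Proof of Theorem 3.* For 1), take orthonormal vectors $z,w_1,w_2$. Let $B_j=\{\sigma z\pm\sqrt{1-\sigma^2}\,w_j\}$ and $f=\sigma z$. All inner products between the two blocks equal $\sigma^2$, and $f$ is the midpoint of each block.

For 2), choose $\alpha'\in(\alpha,\frac12)$ such that $q:=(1+\theta)\alpha/\alpha'>1+\theta'$. Let $f_1$ be the vector given by [12], and let $r_k,g_k,t_k$ refer to its run over $\mathcal G$. Since $f_1$ is in the closed convex hull of $\mathcal G$,
$$|\langle r_k,f_1\rangle|\le t_k,\qquad \|r_k\|^2\le t_kb_k,\qquad\text{where } b_k=1+\sum_{j<k}t_j . \tag{15}$$
In particular $t_k>0$. There are infinitely many $n$ with $t_n^2\le\|r_n\|^2/n$. Otherwise $\|r_{n+1}\|^2\le(1-1/n)\|r_n\|^2$ for all large $n$, which would give $\|r_n\|^2=O(1/n)$. Fix a large such $n$ and put
$$\mu=\frac{2t_n^2}{\|r_n\|^2}\le\frac2n,\qquad \sigma^2=\frac12\min_{k\le n}t_k .$$
Both tend to zero as $n$ grows.

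Take orthonormal vectors $w,w',z,z'$ orthogonal to $\mathcal G$, and define
$$\begin{aligned}B_1&=\{g_0,\dots,g_n\}\cup\big\{f_1\pm\sqrt{1-\|f_1\|^2}\,w\big\},\\
B_2&=\big\{\sigma z\pm\sqrt{1-\sigma^2}\,z'\big\},\\
B_3&=\{h\},\qquad h=\frac{\mu}{t_n}\,r_n+\sqrt{1-2\mu}\,w' .\end{aligned}$$
All these vectors have unit norm. Let $f_2=\sigma z$. Then $\|f_1\|_{B_1}\le1=\|f_2\|_{B_2}$, so $A=1$. For large $n$ we have $\sigma\le\|f_1\|$. Hence $\sigma$ is the quantity of Definition 4, and $\kappa\le\sigma^{-2}$. By (15), $p_1(r_k)=t_k$ for $k\le n$, and so $p_1(h)=\mu$. Since $B_2$ is orthogonal to the other two blocks, $\mu_{1B}(2)=\mu$.

For $k\le n$, the vector $r_k+f_2$ has correlation $t_k$ with $B_1$, attained at $g_k$, and correlation $\sigma^2<t_k$ with $B_2$. So MP on $f_1+f_2$ can follow $g_0,g_1,\dots$ until $h$ becomes strictly better. This happens at step $n$ at the latest, because $\langle r_n+f_2,h\rangle=2t_n$. Thus $h$ is picked before any atom of $B_2$.

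It remains to compare $\mu$ with $\sigma$. Apply (6) to $r_0,\dots,r_{n+1}$ in $B_1$, with $\omega=0$, $\tau=\sigma^2$ and $A=W=1$. It gives $b_k^\gamma\|r_k\|^2\le3$. By (15), for $k\le n$,
$$t_k\ge\tfrac13\|r_k\|^{2(1+1/\gamma)}\ge\tfrac13\big(c\,(\mu/2)^{\alpha'}\big)^{2(1+1/\gamma)} .$$
Now $2\alpha(1+1/\gamma)=1/(1+\theta)$, so the exponent of $\mu$ is $1/q$. Hence $\mu\le C'\sigma^{2q}$, with $C'$ independent of $n$. Therefore
$$\kappa^{\theta'}\mu/\sigma^2\le C'\sigma^{2(q-1-\theta')},$$
which is less than $1/C$ when $n$ is large. ∎

In this example, every correlation up to and including the wrong step exceeds $\tau=\sigma^2$, and $W/(A\tau)=\kappa$. So $\theta$ is also optimal in Theorem 1(a).

The factor $\kappa^\theta$ is a cost of MP itself. By (12), simply ranking the blocks by $p_i(f)$ identifies $I$ when $e=0$ and $2\nu<\sigma^2$, although this gives no approximation of the components.

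## IV. RATE OF CONVERGENCE

Theorem 1 also bounds the residual for arbitrary blocks, down to a level set by the coherence.

**Theorem 4:** Let $f=\sum_{i\in I}f_i$ and $n\ge1$. If $y:=\frac{A^2}{W}\max\{5m/n,\ 160\nu\}\le1$, then
$$\|r_n\|^2\le5\,mW\,y^{2\alpha}. \tag{16}$$
Moreover, for every $n\ge1$,
$$\|r_n\|^2\le64^R\,mA^2\max\{m/n,\ 8\nu\}. \tag{17}$$
Each bound is reached using only atoms of $B_I$.

*Proof of Theorem 4.* In both cases of Theorem 1 we have $T\le mM/\tau$ and
$$\|r_T\|^2=\sum_{i\in I}\langle r_T,v_{i,T}\rangle\le m\tau M .$$
For (16), take $\tau=(W/A)\,y^{1/(1+\theta)}$ in case (a). Then $M/\tau=5A^2/(Wy)$, so (a) holds and $T\le n$. Also $\tau M=5Wy^{(1-\theta)/(1+\theta)}=5Wy^{2\alpha}$. For (17), take $\tau=8^RA\max\{m/n,8\nu\}$. Then (b) holds and $T\le n$. In both cases $\|r_n\|\le\|r_T\|$. ∎

The general estimate of [11] gives $\|r_n\|^2\le Cm^2A^2n^{-2\alpha}$. In the range $5mA^2/W\le n\le m/(32\nu)$, (16) improves it by a factor of order at least $m^{1-2\alpha}$. Bounds that combine the Euclidean and atomic norms, as (16) does, were studied by Temlyakov [13] with the exponent $1/6$ in place of $\alpha$.

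We end with well conditioned blocks. The authors of [1] suggest that the factor $m$ in their exponential rate could be replaced by something much smaller. The next theorem identifies the right quantity in the limit of small coherence.

**Theorem 5:** Let $f=\sum_{i\in I}f_i$, and suppose that $\nu\le\delta\beta^2$ for some $\delta\in(0,\frac14)$. Put
$$\rho_i=1-(1-4\delta)\beta_i^2,\qquad H_\delta=\sum_{i\in I}\frac1{\ln(1/\rho_i)} .$$
Then for every $n\ge1$,
$$\|r_n\|^2\le3W\Big(\sum_{i\in I}\beta_i^{-2}\Big)\,e^{-(n-m)/H_\delta}. \tag{18}$$
Conversely, for any values $\beta_i\in(0,1)$ there are mutually orthogonal blocks with these inradii, unit components $f_i$, and a run with $\|r_n\|^2\ge e^{-n/H_0}$ for all $n$. Here $H_0$ is given by the same formula with $\delta=0$.

*Proof of Theorem 5.* We may assume $r_n\ne0$. Condition (3) holds, so only correct blocks are used. By (13), the right side of (12) at step $k$ is at most $\eta t_k$, where $\eta=\delta/(1-\delta)<\frac13$. Hence
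$$\beta_i\|v_{i,k}\|\le p_i(v_{i,k})\le(1+\eta)t_k,\qquad i\in I. \tag{19}$$
If step $k$ uses $B_i$, then $\|v_{i,k}\|\ge\frac23t_k$, and $\|v_{i,k}\|^2$ drops by at least $(1-2\eta)t_k^2$. We have
$$\frac{1-2\eta}{(1+\eta)^2}=(1-3\delta)(1-\delta)\ge1-4\delta,$$
so (19) gives $\|v_{i,k+1}\|^2\le\rho_i\|v_{i,k}\|^2$.

Let $t=t_{k^*}$ be the smallest of $t_0,\dots,t_{n-1}$. Suppose that $B_i$ is used $n_i\ge1$ times in these steps. Its last use shows that $\frac49t^2\le\rho_i^{\,n_i-1}W$. Thus $\Lambda=\ln\frac{9W}{4t^2}$ is nonnegative, and $n_i\le1+\Lambda/\ln(1/\rho_i)$ for every $i\in I$. Summing gives $n\le m+\Lambda H_\delta$, that is, $t^2\le\frac94We^{-(n-m)/H_\delta}$. By (1) and (19),
$$\|r_n\|^2\le\|r_{k^*}\|^2\le t\sum_{i\in I}\|v_{i,k^*}\|_{B_i}\le\tfrac43t^2\sum_{i\in I}\beta_i^{-2},$$
which proves (18).

For the converse, let $\pi$ be the orthogonal projection of $\mathbb R^3$ onto a plane. Let $B_i$ consist of all unit vectors $g$ with $\|\pi g\|\le\beta_i$, together with two unit vectors $g',g''$ of the plane such that $\langle g',g''\rangle=\sqrt{1-\beta_i^2}$. The convex hull of $B_i$ contains the ball of radius $\beta_i$. A vector $r$ of the plane orthogonal to $g'$ satisfies $p_i(r)=|\langle r,g''\rangle|=\beta_i\|r\|$. So the inradius is exactly $\beta_i$. From such an $r$, MP can alternate between $g''$ and $g'$, multiplying the energy by $1-\beta_i^2$ at each step.

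Place these blocks in orthogonal subspaces, each with a unit starting vector of this kind. After $n$ steps, $\|r_n\|^2=\sum_i(1-\beta_i^2)^{n_i}$ with $\sum_in_i=n$. For some $i$ we have $n_i\ln\frac1{1-\beta_i^2}\le n/H_0$, and that term alone gives the lower bound. ∎

In particular, $H_\delta/m\to0$ as $\beta\to1$ and $\delta\to0$, which is the behavior anticipated in [1]. For a fixed common inradius $\beta<1$, the converse shows that linear growth in $m$ cannot be avoided.
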